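# A Short Convergence Proof for the Distributed Cubic-Regularized Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $O(k^{-3})$ convergence theorem of Uribe and Jadbabaie for the cubic-regularized Newton method over networks. Each inexactly solved subproblem is handled by comparing its value at one feasible test point, so no exact minimizer of a subproblem enters the argument. The algorithm, the iteration count and the final accuracy are unchanged. The tolerances as originally printed omit a dependence on the gradient's Lipschitz constant and on the number of agents. We prove the theorem for every accuracy $\varepsilon$ with these dependences restored, and exactly as printed for $\varepsilon$ below an explicit threshold. Two examples show that the corrections cannot be dropped in general.

## 1 Introduction

Cubic regularization gives Newton's method a global convergence rate [3]. For convex functions, estimate sequences accelerate this rate to $O(k^{-3})$ [4], also under constraints [5] and with approximately solved subproblems [2]. Inexactness is unavoidable when $m$ agents on a network solve

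$$\min_{x\in Q}\ \sum_{i=1}^m f^i(x), \tag{1}$$

where agent $i$ knows only $f^i$, because the subproblems are then solved by iterative communication. Uribe and Jadbabaie [1] proposed an accelerated method for (1). Their main theorem says how small the errors in function value must be for the rate to survive.

Their proof compares each approximate minimizer with the exact one. It converts the error in value into a distance, the distance into a gradient error, and the gradient error into a perturbed optimality condition. This is done for both subproblems, and the proof imports four lemmas from [2]. We show that the conversions are unnecessary.

The *main contributions* are the following.

- We prove the theorem from two elementary lemmas and an induction. Beyond convexity, the only analytic input is Taylor's formula.
- The same proof shows that subproblem errors of order $\varepsilon^2$ suffice, in place of $\varepsilon^3$.
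- We identify two omissions in the printed tolerances and show that each makes the unrestricted statement false.

Section 2 states the algorithm and the theorem. Section 3 proves the two lemmas, and Section 4 proves the theorem. Section 5 gives the counterexamples and is not needed for the proof. Section 6 discusses earlier work and open problems, and Section 7 concludes.

**Notation:** Superscripts index agents and subscripts index iterations. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\otimes$ for the Kronecker product.

## 2 Problem Statement, Algorithm, and Main Result

Let $W_{\mathcal G}$ be the Laplacian of a connected undirected graph on $m$ nodes, and let $\mathbf W=W_{\mathcal G}\otimes \mathbf I_n$. Giving each agent its own copy $x^i$ of the variable turns (1) into

$$F^*=\min\Big\{F(x)\triangleq\sum_{i=1}^m f^i(x^i)\ :\ x\in Q^m,\ \sqrt{\mathbf W}x=0\Big\}. \tag{2}$$

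Let $x^*$ be any solution of (2).

**Definition 2.1.** A point $x$ is an *$(\varepsilon,\tilde\varepsilon)$-solution* of (2) if $F(x)-F^*\le\varepsilon$ and $\|\sqrt{\mathbf W}x\|\le\tilde\varepsilon$.

Fix $\varepsilon>0$ and $R>0$. In [1], $R$ is of the order of the initial distance to $x^*$, but its value plays no role here. The subproblems are posed on

$$X=\{x\in Q^m:\ \|\sqrt{\mathbf W}x\|\le\varepsilon/R\}.$$

**Definition 2.2.** A *$\delta$-minimizer* of a function $\psi$ is a point $x\in X$ with $\psi(x)\le\min_X\psi+\delta$.

**Assumption 2.3.** The set $Q\subset\mathbb R^n$ is compact and convex, has nonempty interior, contains the starting point $0$, and has diameter at most $D_Q$. Each $f^i$ is convex on $Q$, with $M_1$-Lipschitz gradient and $M_2$-Lipschitz Hessian, where $M_2>0$.

The function $F$ has the same Lipschitz constants on $Q^m$. The set $X$ is compact and convex, and contains $0$ and $x^*$. Let $D$ be any bound on its diameter, for example $\sqrt m\,D_Q$, and put

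$$L=M_1+5M_2D.$$

Let $T_z$ be the second-order Taylor polynomial of $F$ at $z$. With the regularization parameter $5M_2$ chosen in [1], the cubic model is

$$\hat F(z,x)=T_z(x)+\tfrac56M_2\|x-z\|^3 .$$

> **Algorithm 1** (from [1], with steps numbered from $0$).
> Set $x_0=v_0=0$, $\lambda_0=1$ and $\phi_0(x)=F(x_0)+\frac{M_2}{6}\|x-x_0\|^3$. For $k=0,\dots,K-1$:
>
> 1. Find $\alpha_k\in(0,1)$ with $12\alpha_k^3=(1-\alpha_k)\lambda_k$, and set $\lambda_{k+1}=(1-\alpha_k)\lambda_k$.
> 2. Set $z_k=(1-\alpha_k)x_k+\alpha_kv_k$.
> 3. Let $x_{k+1}$ be a $\delta_k^F$-minimizer of $\hat F(z_k,\cdot)$.
> 4. Set $\phi_{k+1}=(1-\alpha_k)\phi_k+\alpha_k\ell_{k+1}$, where $\ell_{k+1}(x)=F(x_{k+1})+\langle\nabla F(x_{k+1}),x-x_{k+1}\rangle$.
> 5. Let $v_{k+1}$ be a $\delta_k^\phi$-minimizer of $\phi_{k+1}$.

As in the convergence analysis of [1], nothing is assumed about the inner solver except that it meets these tolerances.

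**Theorem 2.4 (Main Result).** *Let Assumption 2.3 hold, let $\gamma\in(0,1)$ and $\sigma_0=M_2/6$, and let*

$$K\ge 12\,(C/\varepsilon)^{1/3},\qquad C=F(x_0)-F^*+\tfrac{M_2}{6}\|x_0-x^*\|^3 .$$

*Suppose that at every step*

$$\delta_k^\phi\le\min\left\{1,\left(\frac{\frac{\gamma\alpha_k}{1-\alpha_k}\,\varepsilon}{1+c_\phi\,(6\lambda_k^2/\sigma_0)^{1/3}}\right)^{3}\right\},\qquad
\delta_k^F\le\min\left\{1,\left(\frac{\big((1-\gamma)\alpha_k+\frac12\big)\varepsilon}{1+c_F\,(3/\sigma_0)^{1/3}}\right)^{3}\right\}, \tag{3}$$

*where one of the following holds:*

- *(a) $c_\phi=DL_0$ and $c_F=D(L_0+M_1)$ with $L_0=M_2D$, and $\varepsilon>0$ is arbitrary;*
- *(b) $c_\phi,c_F\ge0$ are arbitrary, and $\varepsilon\le\min\{1/2,\ 1/(18LD^2)\}$.*

*Then $x_K$ is an $(\varepsilon,\varepsilon/R)$-solution of (2).*

Theorem 2.6 of [1] is printed with $c_\phi=c_F=M_2D_Q^2$ and no restriction on $\varepsilon$. In that form it is false (Section 5). Case (b) proves it verbatim for small $\varepsilon$.

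Case (a) proves it for all $\varepsilon$ with the constants that arise in the argument of [1] itself. There, Lemma 4.4 is proved for a generic set and then applied to $X$, so the relevant diameter is $D$. The proof of that lemma also carries the factor $L_0+M_1$ until the tolerances are chosen, at which point $M_1$ is dropped.

*Proof Sketch (Theorem 2.4).* Testing $v_k$ against a midpoint shows that $\phi_k$ grows cubically around $v_k$ itself. Testing $x_{k+1}$ against a point on a segment shows that this growth pays for the next step, as long as $\alpha_k$ exceeds a threshold $t$. Once $\alpha_k\le t$, the ordinary non-accelerated estimate already contracts by the required factor $1-\alpha_k$. $\blacksquare$

## 3 Approximate Minimizers of Cubic Functions

We begin with Step 5 of the algorithm.

**Lemma 3.1.** *If $v$ is a $\delta$-minimizer of $\phi_k$, then for all $x\in X$,*

$$\phi_k(x)\ge\min_X\phi_k-\delta+\frac{\lambda_kM_2}{24}\|x-v\|^3 .$$

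*Proof.* For any vectors $a,b$, convexity of $u\mapsto u^{3/2}$ and the parallelogram law give Clarkson's inequality [9]:

$$\frac{\|a\|^3+\|b\|^3}{2}\ge\Big(\Big\|\frac{a+b}2\Big\|^2+\Big\|\frac{a-b}2\Big\|^2\Big)^{3/2}\ge\Big\|\frac{a+b}2\Big\|^3+\frac{\|a-b\|^3}{8}.$$

The function $\phi_k$ is an affine function plus $\frac{\lambda_kM_2}{6}\|\cdot-x_0\|^3$. Hence

$$\phi_k(x)+\phi_k(v)\ge2\phi_k\Big(\frac{x+v}{2}\Big)+\frac{\lambda_kM_2}{24}\|x-v\|^3 .$$

The claim follows because the midpoint lies in $X$ and $\phi_k(v)\le\min_X\phi_k+\delta$. $\square$

For Step 3 we use the standard Taylor bounds [3, Lemma 1]. For $x,z\in X$,

$$|F(x)-T_z(x)|\le\tfrac{M_2}{6}\|x-z\|^3,\qquad\|\nabla F(x)-\nabla T_z(x)\|\le\tfrac{M_2}{2}\|x-z\|^2. \tag{4}$$

**Lemma 3.2.** *Let $y,z\in X$ and $s=\|y-z\|$, and let $x^+$ be a $\delta$-minimizer of $\hat F(z,\cdot)$. Then*

$$F(x^+)\le F(y)+M_2s^3+\delta. \tag{5}$$

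*Moreover, for every $\eta>0$ with $\eta^2\ge2L\delta$,*

$$\langle\nabla F(x^+),x^+-y\rangle\le\tfrac{M_2}{2}s^3+\eta\Big(s+\tfrac23\sqrt{8\eta/M_2}\Big)+\delta. \tag{6}$$

*Proof.* By (4), $F(x^+)\le\hat F(z,x^+)\le\hat F(z,y)+\delta\le F(y)+M_2s^3+\delta$, which is (5).

Put $h=x^+-z$, $u=y-x^+$, $r=\|h\|$ and $d=\|u\|$. Let $g$ be the gradient of $\hat F(z,\cdot)$ at $x^+$. At any $x\in X$, the Hessian of $\hat F(z,\cdot)$ has norm at most $M_1+5M_2\|x-z\|\le L$. So, for $\theta\in(0,1]$,

$$-\delta\le\hat F(z,x^++\theta u)-\hat F(z,x^+)\le\theta\langle g,u\rangle+\tfrac L2\theta^2d^2 .$$

Take $\theta=\eta/(\eta+Ld)$. Then $\delta/\theta\le\delta+\eta d/2$ and $L\theta d^2/2\le\eta d/2$. Since $d\le s+r$, we obtain

$$-\langle g,u\rangle\le\delta+\eta s+\eta r. \tag{7}$$

Next, $g=\nabla T_z(x^+)+\frac52M_2rh$ and $2\langle h,u\rangle=s^2-r^2-d^2$. With (4), this gives

$$\frac{\langle g-\nabla F(x^+),u\rangle}{M_2}\le\tfrac12r^2d+\tfrac54r(s^2-r^2-d^2)\le\tfrac54rs^2-\tfrac65r^3\le\tfrac12s^3-\tfrac1{24}r^3. \tag{8}$$

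The second inequality maximizes over $d$, the maximum being at $d=r/5$. The third uses $\max_{s\ge0}(\frac54rs^2-\frac12s^3)=\frac{125}{108}r^3$ and $\frac65-\frac{125}{108}>\frac1{24}$.

Add (7) to $M_2$ times (8). Then (6) follows from $\max_{r\ge0}(\eta r-\frac{M_2}{24}r^3)=\frac23\eta\sqrt{8\eta/M_2}$. $\square$

## 4 Proof of Theorem 2.4: Estimate Sequences without Exact Minimizers

Define $B$ and the threshold $t>0$ by

$$B=M_2D^3,\qquad t^2B=\tfrac23\varepsilon .$$

Since $LD^2\ge5B$, we have

$$\frac{\varepsilon^2}{18LD^2}\le\frac{t^2\varepsilon}{60}. \tag{9}$$

The sequence $\alpha_k$ decreases, because $12\alpha_k^3=\lambda_{k+1}$. Also $\alpha_k<3/8$, because $12\alpha_k^3+\alpha_k\le1$.

We first prove the rate under simple tolerances. The theorem then follows by substituting (3).

**Proposition 4.1.** *Let $t\le1$. Suppose that*

$$\delta_k^F\le\frac{\varepsilon^2}{18LD^2}\ \text{ and }\ \delta_k^\phi\le\frac{\alpha_k\varepsilon}{100}\quad\text{when }\alpha_k>t,\qquad\quad\delta_k^F\le\frac{t\varepsilon}{8}\quad\text{when }\alpha_k\le t. \tag{10}$$

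*Then every iterate satisfies*

$$F(x_k)-F^*\le\lambda_kC+\tfrac45\varepsilon. \tag{11}$$

*Proof.* **Steps with $\alpha_k>t$.** These steps come first. We show that they preserve the inequality

$$\phi_k(x)\ge F(x_k)-\tfrac45\varepsilon+\frac{\lambda_kM_2}{24}\|x-v_k\|^3\qquad\text{for all }x\in X, \tag{12}$$

which holds at $k=0$. It implies (11), because $\ell_j(x^*)\le F^*$ for all $j$, and therefore $\phi_k(x^*)\le F^*+\lambda_kC$.

Fix $x\in X$ and put $y=(1-\alpha_k)x_k+\alpha_kx$. Then $s=\|y-z_k\|=\alpha_k\|x-v_k\|\le\alpha_kD$. Apply (6) with $\eta=\varepsilon/(3D)$, which (10) permits. Since $\sqrt{8\eta/M_2}=2tD\le2\alpha_kD$, we get

$$\ell_{k+1}(y)+\tfrac{M_2}2s^3\ge F(x_{k+1})-\tfrac79\alpha_k\varepsilon-\delta_k^F .$$

Now use (12), the bound $F(x_k)\ge\ell_{k+1}(x_k)$, and $(1-\alpha_k)\lambda_k=12\alpha_k^3$:

$$\phi_{k+1}(x)\ \ge\ \ell_{k+1}(y)+\tfrac{M_2}{2}s^3-\tfrac45(1-\alpha_k)\varepsilon\ \ge\ F(x_{k+1})-\tfrac45\varepsilon+\frac{\alpha_k\varepsilon}{45}-\delta_k^F .$$

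This bounds $\min_X\phi_{k+1}$ from below. By (9), (10) and $t<\alpha_k<3/8$,

$$\delta_k^F+\delta_k^\phi\le\Big(\frac1{160}+\frac1{100}\Big)\alpha_k\varepsilon<\frac{\alpha_k\varepsilon}{45}.$$

Lemma 3.1, applied to $v_{k+1}$, now gives (12) at $k+1$.

**Steps with $\alpha_k\le t$.** These steps preserve (11) directly. Put $y=(1-t)x_k+tx^*\in X$. The vector

$$y-z_k=\alpha_k(x^*-v_k)+(t-\alpha_k)(x^*-x_k)$$

has norm at most $tD$. By (5) and convexity,

$$F(x_{k+1})-F^*\le(1-t)\big(F(x_k)-F^*\big)+t^3B+\delta_k^F\le(1-t)\big(\lambda_kC+\tfrac45\varepsilon\big)+\big(\tfrac23+\tfrac18\big)t\varepsilon .$$

We have $C\ge0$, since $x_0$ is feasible for (2). As $1-t\le1-\alpha_k$ and $\frac23+\frac18<\frac45$, the right side is at most $\lambda_{k+1}C+\frac45\varepsilon$. $\square$

*Proof (Theorem 2.4).* Since $x_K\in X$, we have $\|\sqrt{\mathbf W}x_K\|\le\varepsilon/R$. It remains to bound $F(x_K)-F^*$.

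Suppose first that $t\le1$. We check that (3) implies (10).

In case (a), put $\kappa=1+M_1/L_0\ge1$, so that $LD^2\le5\kappa B$. Drop the summand $1$ from the denominators in (3), and use $(1-\gamma)\alpha_k+\frac12<\frac78$. This gives

$$\delta_k^F\le\Big(\frac78\Big)^3\frac{\varepsilon^3}{18\kappa^3B^2}\le\frac{\varepsilon^3}{26\kappa B^2},\qquad
\delta_k^\phi\le\frac{\alpha_k^3\varepsilon^3}{36(1-\alpha_k)^3\lambda_k^2B^2}=\frac{t^4\varepsilon}{2304(1-\alpha_k)\alpha_k^3}.$$

Thus $\delta_k^F\le\frac9{104}t^4\varepsilon\le t\varepsilon/8$ at every step. When $t<\alpha_k<3/8$, we also get $18LD^2\delta_k^F\le6t^2\varepsilon^2\le\varepsilon^2$ and $\delta_k^\phi\le\alpha_k\varepsilon/1440$.

In case (b), both tolerances are at most $\varepsilon^3\le\varepsilon^2/(18LD^2)$, and (10) follows from (9).

So (11) holds in both cases. From $(1-\alpha)^{1/3}\le1-\alpha/3$ we get

$$\lambda_{k+1}^{-1/3}-\lambda_k^{-1/3}\ge\tfrac13\alpha_k\lambda_{k+1}^{-1/3}=324^{-1/3}.$$

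Hence $\lambda_KK^3\le324$. Since $C\le K^3\varepsilon/1728$, we conclude that

$$F(x_K)-F^*\le\big(\tfrac3{16}+\tfrac45\big)\varepsilon<\varepsilon .$$

Finally, suppose that $t>1$, that is, $B<\frac23\varepsilon$. If $K=0$, then $C=0$ and $F(x_0)=F^*$. Otherwise, (5) with $y=x^*$ gives $F(x_K)-F^*\le B+\delta$, where $\delta=\delta_{K-1}^F$. In case (b), $\delta\le\varepsilon^3\le\varepsilon/4$, which suffices. In case (a), $\delta\le B/18$ also suffices. If instead $\delta>B/18$, then (3) gives

$$B+\delta\le(18B^2\delta)^{1/3}+\delta^{1/3}\le\varepsilon .\qquad\square$$

## 5 Necessity of the Two Corrections

Call a point *admissible* for a step if it meets that step's tolerance. In both examples, $F$ is quadratic and we take $M_2=1$, so that $\hat F(z,x)=F(x)+\frac56\|x-z\|^3$. The examples concern the hypotheses of the theorem. They make no claim about a particular inner solver.

**Proposition 5.1.** *Theorem 2.4(a) becomes false if $M_1$ is deleted from $c_F$. It also becomes false if $D$ is replaced by $D_Q$. The same examples refute the statement with both changes, which is the one printed in [1].*

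*Proof.* **Deleting $M_1$.** Let $m=1$, and let $Q\subset\mathbb R^2$ be the disc with center $(0,1)$ and radius $2$, so that $D=D_Q=4$. Let

$$F(p,q)=\tfrac\Lambda2p^2+\tfrac12(q-\Lambda^{-1})^2 .$$

Fix $\varepsilon$ and let $\Lambda\to\infty$. The bounds in (3) are now independent of $\Lambda$. We have $F^*=0$ and $C\to0$, so $K=2$ is eventually allowed.

The point $x_1=(-\Lambda^{-2/3},0)$ is eventually admissible, because $\hat F\ge0$ and $\hat F(z_0,x_1)\to0$. Solve all other subproblems exactly. On $Q$ we have $\phi_1(p,q)=-\alpha_0\Lambda^{1/3}p+O(1)$. Hence $v_1\to(2,1)$ and $z_1\to\bar z=(2\alpha_1,\alpha_1)$.

The term $\frac\Lambda2p^2$ forces the first coordinate of $x_2$ to zero. So $x_2\to(0,\bar q)$, where $\bar q$ is the unique minimizer of $\frac12q^2+\frac56\|(0,q)-\bar z\|^3$ on $[-1,3]$. This function has a negative derivative at $0$, so $\bar q$ is a positive absolute constant. Thus $\liminf F(x_2)\ge\bar q^2/2$, and the conclusion fails for every $\varepsilon<\bar q^2/2$.

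**Replacing $D$ by $D_Q$.** Let $Q=[-1,1]$, $m\ge2$, $f^i(x)=(x-\frac12)^2/m$ and $M_1=1$. Fix $\varepsilon<1/4$. The bound on $\delta_k^F$ in (3) is now at least some $\delta>0$ that is independent of $k$ and $m$.

On $Q^m$ we have $\|\nabla F\|\le3/\sqrt m$. Therefore, as $m\to\infty$, uniformly over $x,z\in X$ with $\|x-z\|\le\delta^{1/3}$,

$$\min_X\hat F(z,\cdot)\ge F(z)-o(1),\qquad\hat F(z,x)\le F(z)+\tfrac56\delta+o(1).$$

Fix a large $m$. Every point of $X$ within $\delta^{1/3}$ of $z_k$ is then admissible. Also $\|z_k-x_k\|\le2\sqrt m\,\alpha_k\to0$. So from some step on, the iterates may move by up to $\delta^{1/3}/2$ per step in any direction within $X$. In particular, they may return to $0$ and stay there. Then $F(x_K)-F^*=1/4>\varepsilon$ for all large $K$. $\square$

## 6 Discussion and Open Problems

**Related Work:** The distributed method and the theorem are due to Uribe and Jadbabaie [1], who build on Baes [2] and Nesterov [4, 5]. We know of no other proof of the theorem. The estimate-sequence induction, the substitution $y=(1-\alpha_k)x_k+\alpha_kx$, and the bound on $\lambda_k$ come from these works.

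Inequality (5) is Lemma 1 of Doikov and Nesterov [7]. The recursion we use for $\alpha_k\le t$ adapts the usual analysis of the non-accelerated method [3, 6, 7]. The midpoint comparison is a familiar device for strongly convex functions, and (7) is the step-size calculation of the Frank–Wolfe method [10].

Later decentralized cubic methods [11, 12] use different iterations. Doikov [13] gives a short $O(k^{-3})$ analysis of another accelerated Newton method, which uses a bound on the initial distance and measures errors by gradient residuals. These analyses do not cover Algorithm 1.

**Source of the simplification:** The usual treatment of errors in function value passes through the distance to the exact minimizer, as in [1] and also in [8, Section 9]. Lemma 3.1 avoids this, at the price of a smaller growth constant. The step-size rule of Algorithm 1 then leaves only $\frac{M_2}2s^3$ to pay for the cubic step.

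The Cauchy–Schwarz and triangle inequalities, as used in [1], require $M_2s^3$. Keeping the identity $2\langle h,u\rangle=s^2-r^2-d^2$ in (8) saves the factor of two. It also leaves a negative multiple of $r^3$, which absorbs the term $\eta r$ in (7).

**Role of the threshold:** The induction in [1] closes only if step $k$ contributes an error of at most $\alpha_k\varepsilon$. It therefore does not account for the summand $\frac12$ in (3), which keeps the tolerance from tending to zero. The threshold $t$ handles this summand and gives the conclusion for every $K$ above the stated bound.

**Looser tolerances:** For fixed problem data and small $\varepsilon$, Proposition 4.1 allows $\delta_k^F$ of order $\varepsilon^2$ and $\delta_k^\phi$ of order $\varepsilon^{3/2}$. We do not know the largest tolerances that preserve the rate. The communication bound for the inner solver in [1] is a separate result, which we neither use nor reprove.

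## 7 Conclusions

The $O(k^{-3})$ rate of the distributed cubic-regularized Newton method follows from one test point for each subproblem and a short induction. The original iteration count yields accuracy $\varepsilon$ under the printed tolerances when $\varepsilon$ is small. It does so for every $\varepsilon$ once the tolerances account for the gradient's Lipschitz constant and the diameter of the stacked feasible set.

## References

1. C. A. Uribe and A. Jadbabaie. A distributed cubic-regularized Newton method for smooth convex optimization over networks. arXiv:2007.03562, 2020.
2. M. Baes. Estimate sequence methods: extensions and approximations. Optimization Online, 2009.
3. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108:177–205, 2006.
4. Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.* 112:159–181, 2008.
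5. Yu. Nesterov. Cubic regularization of Newton's method for convex problems with constraints. CORE Discussion Paper, 2006.
6. Yu. Nesterov. Inexact basic tensor methods for some classes of convex optimization problems. *Optim. Methods Softw.* 37(3):878–906, 2022.
7. N. Doikov and Yu. Nesterov. Inexact tensor methods with dynamic accuracies. *ICML*, 2020. arXiv:2002.09403.
8. N. Doikov and Yu. Nesterov. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.
9. J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40:396–414, 1936.
10. M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3:95–110, 1956.
11. A. Daneshmand, G. Scutari, P. Dvurechensky, and A. Gasnikov. Newton method over networks is fast up to the statistical precision. arXiv:2102.06780, 2021.
12. A. Agafonov, A. Novitskii, A. Rogozin, Yu. Sokolov, D. Kamzolov, A. Dyakonov, M. Takáč, and A. Gasnikov. Decentralized inexact cubic Newton method with consensus procedure. arXiv:2605.21169, 2026.
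13. N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.
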